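# The random generalised assignment problem with $m$ machines: an $n^{m/4+O(1)}$ algorithm and the asymptotic integrality gap

Claude

*Autonomous unpublished manuscript*

We study the generalised assignment problem with $n$ jobs and a fixed number $m$ of machines. The coefficients are independent and uniform on $[0,1]$, and the capacities are proportional to $n$ and strictly feasible. For any fixed $\varepsilon>0$ we give an exact algorithm which, with high probability, takes time $O(n^{(m+2)/4+\varepsilon})$ and linear space. For $m\le 3$ the time is $O(n^{1+\varepsilon})$. Unlike the exponent obtained by Dyer and Frieze, ours depends on neither the capacities nor the failure probability. We also determine, for almost all such capacities, the leading constant in their $O((\log n)^2/n)$ bound on the integrality gap.

*Key words:* Probabilistic analysis, generalised assignment, integrality gap, exact algorithms.

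## 1. Introduction

The *generalised assignment problem* asks for the most profitable way to place $n$ jobs on a set $M=\{1,\dots,m\}$ of machines of limited capacity:

$$
\begin{aligned}
\text{Maximise}\quad & z=\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{subject to}\quad & \sum_{j=1}^n a_{ij}x_{ij}\le b_i=\beta_i n,\quad i=1,\dots,m,\\
& \sum_{i=1}^m x_{ij}=1,\quad j=1,\dots,n,\qquad x_{ij}\in\{0,1\}.
\end{aligned}\tag{1}
$$

Its linear programming (LP) relaxation is

$$\text{(1) with the integrality conditions relaxed to } x_{ij}\ge0.\tag{2}$$

Write $z_{IP}$ and $z_{LP}$ for the optimal values. We use the model of Dyer and Frieze [11]. The $a_{ij},c_{ij}$ are independent and uniform on $[0,1]$, and $n\to\infty$ with $m\ge2$ and $\beta$ fixed. As in [11], we assume that (1) is *$\eta$-feasible* for some $\eta>0$. This means that (2), with each $\beta_i$ lowered by $\eta$, is feasible with probability tending to 1. A sufficient condition is $\min_i\beta_i>1/(m(m+1))$.

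Dyer and Frieze bounded the expectation of $z_{LP}-z_{IP}$ by $O((\log n)^2/n)$; see their Theorem 1 and inequality (11). They also showed that the two optimal solutions differ in $O(\log n)$ variables on average. From the gap bound they obtained an exact algorithm which runs in polynomial time with any prescribed probability less than 1. Their estimate of its exponent is at least of order $m^2$, and is unbounded as $\eta$ or the failure probability tends to 0.

That work extended results on the knapsack problem by Lueker [16] and by Goldberg and Marchetti-Spaccamela [14], and on its multidimensional version [10]. Later, Beier and Vöcking solved random knapsack problems in expected polynomial time [3], and related smoothed polynomial time to pseudo-polynomial time for general binary programs [4]. Dey, Dubey and Molinaro [8] showed that a gap of order $(\log n)^2/n$ gives polynomial branch-and-bound trees for random packing programs. Borst et al. [5, 6] obtained gaps $\mathrm{poly}(m)(\log n)^2/n$ and trees of size $n^{\mathrm{poly}(m)}$ for several models with dense columns, in [6] with high probability. Two-stage programs are treated in [9]. We know of no earlier time bound for (1) with an exponent less than $m$, and of no determination of the constant in its gap.

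Our statements need some notation. Logarithms are natural, and *whp* means with probability $1-O(n^{-\delta})$ for some $\delta>0$, which may depend on all fixed parameters. By duality, $z_{LP}$ is the minimum over $u\ge0$ of

$$L(u)=u\cdot b+\sum_{j}\max_i\,(c_{ij}-u_ia_{ij}).$$

The function $\bar L=\mathbf E L/n$ has a unique minimiser $\bar u\ge0$ (Lemma 3). Call the machines in $\bar B=\{i:\bar u_i>0\}$ *binding*. Call $\beta$ *regular* if $\partial_i\bar L(\bar u)>0$ for all $i\notin\bar B$. This excludes only a set of measure zero.

Let $f_i$ and $F_i$ be the density and distribution function of $c_{i1}-\bar u_ia_{i1}$. For each pair $e=\{i,k\}$ of machines put

$$\rho_e=2\int f_i(y)f_k(y)\prod_{l\ne i,k}F_l(y)\,dy .$$

We shall see that $0<\rho_e\le2$. For a vector $h$ indexed by pairs, $d\in[0,1]^m$ and $S\subseteq M$, write $h[S]=\sum_{e\cap S\neq\emptyset}h_e$ and $d(S)=\sum_{i\in S}d_i$. Say that $h\ge0$ *covers* $d$ if $h[S]\ge d(S)$ for every $S\subseteq M$. Define

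$$q(h)=\frac{3}{\pi^2}\sum_e\frac{h_e^2}{\rho_e},\qquad \Lambda(d)=\min\{q(h): h\text{ covers }d\}.\tag{3}$$

The first result replaces the upper bounds of [11] by asymptotic formulae.

**Theorem 1.** *Let $m\ge2$ and $\beta$ be fixed, with (1) $\eta$-feasible for some $\eta>0$. Let $u^*$ minimise $L$, and put $d_i^*=\min\{1,\log(1+nu_i^*)/\log n\}$. Let $\mathcal N$ count the variables on which the optimal solutions of (1) and (2) differ. For every fixed $\varepsilon>0$, whp (1) is feasible and*

$$\left|\frac{n(z_{LP}-z_{IP})}{(\log n)^2}-\Lambda(d^*)\right|\le\varepsilon,\qquad \left|\frac{\mathcal N}{\log n}-\frac{12\log2}{\pi^2}\,d^*(M)\right|\le\varepsilon .$$

*If $\beta$ is regular, then $d^*$ may be replaced by the indicator vector $\bar d$ of $\bar B$. In that case, counting both quantities as 0 when (1) is infeasible,*

$$\mathbf E(z_{LP}-z_{IP})=(\Lambda(\bar d)+o(1))\frac{(\log n)^2}{n},\qquad \mathbf E\,\mathcal N=\Big(\frac{12\log 2}{\pi^2}|\bar B|+o(1)\Big)\log n .$$

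The second is our main result. Real arithmetic has unit cost, and

$$\kappa(m)=\frac{\lfloor m^2/4\rfloor}{m-1}\le\frac{m+2}{4}.$$

The function $\kappa$ is nondecreasing, with $\kappa(2)=\kappa(3)=1$, $\kappa(4)=4/3$ and $\kappa(7)=2$.

**Theorem 2.** *Let $m\ge2$, $\beta$ and $\varepsilon>0$ be fixed, with (1) $\eta$-feasible for some $\eta>0$. There is a deterministic algorithm which solves every instance of (1) exactly, and which whp uses time $O(n^{\kappa(m)+\varepsilon})$ and space $O(n)$. If $\beta$ is regular, $\kappa(m)$ may be replaced by $\kappa(\max\{2,|\bar B|\})$.*

A sharper analysis of the search in [11] could not give this. That search lists all assignments whose total reduced cost is below the gap. When all machines are binding there are at least $n^{m-o(1)}$ of these, and even for $m=3$ the exponent is unbounded as $\beta$ varies (Section 5).

The idea is as follows. A job that is cheap to move is nearly indifferent between two machines, so these jobs form a multigraph on $M$. Filling a machine almost exactly has probability about $1/n$, and involves only the edges at that machine. Suppose the capacities are equal and binding, and we have settled a fraction $x$ of the machines. We have then made about a fraction $2x-x^2$ of the choices and imposed a fraction $x$ of the conditions. About $n^{mx(1-x)}\le n^{m/4}$ partial solutions survive. The same arithmetic underlies the exponent $k/4$ for finding $k$-cliques in random graphs, due to Rossman [18] and Amano [1]. Here we must also allow for unequal machines, and for solutions that spread their reduced cost unevenly. Other borrowed ideas are credited where they are used.

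Section 2 deals with the conditioning imposed by the LP optimum. Theorems 1 and 2 are proved in Sections 3 and 4. Section 5 evaluates $\Lambda$, and Section 6 records what remains open.

## 2. Linear programming preliminaries

Throughout, $n$ is large. The letter $C$ denotes a positive constant depending only on $m$ and $\beta$, which may change between occurrences. Constants in $O(\cdot)$ may also depend on other fixed parameters. Put

$$U=\max\{1,2/\eta\},\qquad \tau=1/(8U),\qquad D=\log n/\sqrt{\log\log n}.$$

For $u\ge0$ let $y_{ij}=c_{ij}-u_ia_{ij}$, and define the *reduced costs* $r_{ij}=\max_k y_{kj}-y_{ij}$. The *first* and *second choices* of job $j$ are the machines with the largest and second largest $y_{ij}$. Let $r_j$ be the reduced cost of the second choice. If $x$ satisfies the assignment constraints and leaves slack $s_i$ on machine $i$, then

$$L(u)-z(x)=\sum_{i,j}r_{ij}x_{ij}+\sum_iu_is_i .\tag{4}$$

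Let $\Delta(u)$ be the slack vector when every job takes its first choice. Ties have probability zero, so $\Gamma(u)=\mathbf E\Delta(u)/n$ is the gradient of $\bar L$ and is continuous.

**Lemma 3.** (a) *With probability $1-\exp(-\Omega(n))$, (2) is feasible and all minimisers of $L$ lie in $[0,U]^m$.*

(b) *For $u,u'\in[0,U]^m$ we have $(\Gamma(u)-\Gamma(u'))\cdot(u-u')\ge\|u-u'\|_\infty^2/C$.*

(c) *$\bar L$ has a unique minimiser $\bar u\ge 0$, which lies in $[0,U]^m$. The non-regular $\beta$ form a null set.*

**Proof.** (a) Let $\chi(u)=u\cdot b-\sum_j\min_iu_ia_{ij}\le L(u)$. If (2) is feasible with capacities $b_i-\eta n$, then $\chi(u)\ge\eta n\|u\|_1$. The law of large numbers therefore gives $\mathbf E\chi(u)\ge\eta n\|u\|_1$.

The function $\chi/n$ is homogeneous and Lipschitz. Hoeffding's inequality on a finite net of the unit simplex shows that, with the stated probability, $\chi(u)\ge\eta n\|u\|_1/2$ for all $u\ge0$. Then $L$ is bounded below, so (2) is feasible. Since $L(0)\le n$, every minimiser has $\|u\|_1\le2/\eta$.

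(b) Put $\theta=u-u'$ and drop the job index. The left side is $\mathbf E(\theta_ia_i-\theta_ka_k)$, where $i$ and $k$ are the first choices under $u'$ and $u$ respectively. Adding the inequalities that define these choices shows that $\theta_ia_i-\theta_ka_k\ge0$.

By symmetry assume $\theta_1=\|\theta\|_\infty$. Require that $a_1\in[\tau/2,\tau]$, $a_2\le\tau/4$, $c_2\in[\frac12,\frac34]$ and $c_l\le\frac14$ for $l>2$. Require also that $c_1$ lie between $c_2-u_2'a_2+u_1'a_1$ and $c_2-u_2a_2+u_1a_1$. This is a subinterval of $[0,1]$ of length $\theta_1a_1-\theta_2a_2\ge\theta_1\tau/4$. The event has probability at least $\theta_1/C$, and on it $i=1$ and $k=2$. This proves (b).

(c) We have $\bar L(u)\ge\eta\|u\|_1$ and $\bar L(0)\le1$. So minimisers exist and lie in $[0,U]^m$. Part (b), which holds on any bounded box, makes $\bar L$ strictly convex.

Suppose $\bar u_i=\Gamma_i(\bar u)=0$. Then $\bar u$ is the minimiser on the face $u_i=0$, which does not depend on $\beta_i$, and the equation $\Gamma_i(\bar u)=0$ determines $\beta_i$. So each line parallel to the $i$th axis contains at most one such $\beta$. Now apply Fubini's theorem. $\square$

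Fix $u\in[0,U]^m$. On the event that job $j$ has first choice $i$ and second choice $k$, the density of $(r_j,a_{ij},a_{kj})$ is

$$p_{ik}(r,a,a')=\int \mathbf 1\{0\le y+r+u_ia\le1\}\,\mathbf 1\{0\le y+u_ka'\le1\}\prod_{l\ne i,k}\Pr(y_{lj}\le y)\,dy .\tag{5}$$

Clearly $p_{ik}\le1$, and $p_{ik}$ is uniformly Lipschitz in $(r,u)$. Restricting the integral to $y\in[\frac14,\frac12]$ gives

$$p_{ik}(r,a,a')\ge4^{1-m}\qquad(r\le\tfrac18,\ \ a,a'\le\tau).\tag{6}$$

Also $p_{ik}(0,a,a')=p_{ki}(0,a',a)$. When $u=\bar u$, the integral of this function over $(a,a')$ is $\rho_{\{i,k\}}/2$. In particular $0<\rho_e\le2$.

A *grid point* is a vector $u\in[0,U]^m$ with $nu$ integral. Let $\mathcal U$ be the set of grid points with $\|u-\bar u\|_\infty\le(\log n)^2/\sqrt n$. For a grid point $u$ let $B=B(u)=\{i:u_i>0\}$. The *core* $\mathcal C(u)$ consists of the jobs with $r_j\le(\log n)^3/n$, together with their coefficients. We shall work at the rounded optimum $\hat u=\lfloor nu^*\rfloor/n$.

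**Lemma 4.** *There is an event $\mathcal G$ of probability $1-O(n^{-3})$ on which:*

(a) *$\hat u\in\mathcal U$, and if $\beta$ is regular then $B(\hat u)=\bar B$;*

(b) *$\Delta_i(\hat u)\ge-D$ for all $i$, and $|\Delta_i(\hat u)|\le D$ for $i\in B(\hat u)$;*

(c) *$0\le L(\hat u)-z_{LP}\le D/n$, and an optimal solution $x^*$ of (2) gives all but $D$ jobs their first choice under $\hat u$;*

(d) *for every $u\in\mathcal U$, each machine is the first choice of at least $n/C$ jobs outside the core.*

**Proof.** There are $O(n^m)$ grid points. At each, (5) gives $\Pr(r_j\le1/n)\le m^2/n$. So the probability that more than $D$ jobs have $r_j\le1/n$ is at most $(C/D)^D$, which is smaller than any power of $n$.

The same is true of the probability that $\|\Delta(u)/n-\Gamma(u)\|_\infty>\log n/\sqrt n$, by Hoeffding's inequality. It is also true of the probability that (d) fails, since machine $i$ is the first choice whenever $c_{ij}\ge\frac12$, $a_{ij}\le\tau$ and the other $c_{lj}\le\frac14$. Let $\mathcal G$ be the event that none of these failures occurs and that Lemma 3(a) holds.

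Passing from $u^*$ to $\hat u$ raises each $y_{ij}$ by between $0$ and $1/n$. By complementary slackness, $x^*_{ij}>0$ implies $r_{ij}(\hat u)\le1/n$. Hence $x^*$ gives all but $D$ jobs their first choice. Also $x^*$ has no slack on the machines in $B(\hat u)$. This gives (b), and applying (4) to $x^*$ gives (c).

By (b), $\Gamma_i(\hat u)\ge-2\log n/\sqrt n$ for all $i$, and $|\Gamma_i(\hat u)|\le2\log n/\sqrt n$ when $\hat u_i>0$. Since $\Gamma(\bar u)\cdot(\hat u-\bar u)\ge0$, Lemma 3(b) gives

$$\|\hat u-\bar u\|_\infty^2/C\le\Gamma(\hat u)\cdot(\hat u-\bar u)\le2\|\hat u-\bar u\|_1\log n/\sqrt n .$$

So $\hat u\in\mathcal U$, and in particular $\bar B\subseteq B(\hat u)$. If $\beta$ is regular and $i\notin\bar B$, then $\Gamma_i(\hat u)\ge1/C$ by continuity, which forces $\hat u_i=0$. $\square$

The next lemma lets us treat $\hat u$ as fixed and its slacks as independent of the core. In the *free model* we fix $u\in\mathcal U$ and replace $\Delta_B=(\Delta_i)_{i\in B}$ by a vector $t$, uniform on $[-D,D]^B$ and independent of the data.

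**Lemma 5.** *For any nonnegative measurable functions $F_u$,*

$$\mathbf E\big[F_{\hat u}(\mathcal C(\hat u),\Delta_B(\hat u))\,\mathbf 1_{\mathcal G}\big]\le C(\log n)^{3m}\max_{u\in\mathcal U}\mathbf E\,F_u(\mathcal C(u),t).$$

**Proof.** We use a theorem of Rogozin and Ball (see [19]): a sum of $N$ independent real variables, each with density at most $H$, has density at most $\sqrt2H/\sqrt N$.

Fix $u\in\mathcal U$. Condition on $\mathcal C(u)$ and on the first choices of the other jobs. Those jobs remain independent. If such a job has first choice $i$, then $a_{ij}$ has conditional density at most $C$. So when Lemma 4(d) holds for $u$, the $\Delta_i(u)$ are conditionally independent with densities at most $C/\sqrt n$.

By Lemma 4(b), the event $\hat u=u$ thus contributes at most $(CD/\sqrt n)^{|B|}\,\mathbf E F_u(\mathcal C(u),t)$. At most $(C\sqrt n(\log n)^2)^{|B|}$ points of $\mathcal U$ have a given support $B$. Summing proves the lemma. $\square$

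Consequently, *any statement about the core and $\Delta_B$ which holds whp in the free model, uniformly in $u$, holds whp at $\hat u$.* All our estimates in the free model are uniform in $u$.

Let $j$ be a core job with first choice $i$ and second choice $k$. Its *pair* is $e_j=\{i,k\}$ and its *price* is $\omega_j=nr_j/\log n$. Its *move* $v_j\in\mathbb R^m$ is the change in the loads when it goes from $i$ to $k$. Thus $v_j$ has coordinates $-a_{ij}$ at $i$, $a_{kj}$ at $k$, and $0$ elsewhere. The *labels* are the indices, pairs and prices of all core jobs. Given a fixed integer $K\ge1$, we split the core jobs with a given pair into $K$ *groups*, according to the residue of $j$ modulo $K$.

**Lemma 6.** *Fix $u\in\mathcal U$.*

(a) *Given the labels, the moves are independent, with $\|\mathbf Ev_j\|=o(1)$ uniformly. In its two coordinates, $v_j$ has density at most $C$ on $[-1,1]^2$, and at least $1/C$ on the square $[-\tau,0]\times[0,\tau]$ and on its negative.*

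(b) *Fix $H,\varepsilon>0$. Let $0\le\psi\le H$ and $\int_0^\infty\psi\le H$. Then whp, uniformly in $\psi$, each group $J$ with pair $e$ satisfies*

$$\Big|\frac1{\log n}\sum_{j\in J}\psi(\omega_j)-\frac{\rho_e}{K}\int_0^{(\log n)^2}\psi\,\Big|\le\varepsilon .$$

(c) *Whp no job has three reduced costs that are at most $(\log n)^3/n$.*

**Proof.** By the Lipschitz property of (5), on the event that job $j$ has pair $e$, the density of $r_j$ is $\rho_e+o(1)$ throughout $[0,(\log n)^3/n]$. Part (a) now follows from $p_{ik}\le1$, from (6), and from the symmetry at $r=0$. Part (b) is Chernoff's bound for a sum of independent terms in $[0,H]$ with mean $O(\log n)$. Each $y_{ij}$ has density at most 1, so the event in (c) fails with probability $O((\log n)^6/n)$. $\square$

## 3. Proof of Theorem 1

For a given $u$ put

$$d_i=\min\{1,\log(1+nu_i)/\log n\},\qquad w_i=n^{-d_i},\qquad R=\prod_i[0,w_i].$$

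Then $d_i=0$ for $i\notin B$, and $u_iw_i\le U/n$ for $u\in\mathcal U$.

Let $h^*$ be the minimiser in (3). By the supply–demand form of Hall's theorem, if $h$ covers $d$ then part of each $h_e$ can be shared between the two machines of $e$ so that machine $i$ receives exactly $d_i$. The parts used still cover $d$. This and the convexity of the feasible region give

$$h^*[M]=d(M),\qquad q(h)\ge\Lambda(d)+q(h-h^*)\ \text{ whenever $h$ covers $d$.}\tag{7}$$

Clearly $\Lambda$ is monotone. It is also uniformly continuous on $[0,1]^m$, since adding $\|d-d'\|_1$ to each $h_e$ turns a cover of $d$ into a cover of $d'$. At $u=\hat u$ we have $|d_i-d_i^*|\le\log2/\log n$, so we may prove the theorem with $d$ in place of $d^*$. If $\beta$ is regular, Lemma 4(a) gives $d=\bar d+o(1)$.

For a set $T$ of core jobs write

$$v(T)=\sum_{j\in T}v_j,\qquad \operatorname{cost}(T)=\frac1{\log n}\sum_{j\in T}\omega_j .$$

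Let $\sigma_T$ give the jobs in $T$ their second choice, and all others their first. Its slack vector is $s=\Delta-v(T)$. The *loss* of an assignment is $n(L(u)-z)/(\log n)^2$. By (4),

$$\operatorname{loss}(\sigma_T)=\operatorname{cost}(T)+\frac{n}{(\log n)^2}\sum_iu_is_i .\tag{8}$$

By Lemma 4(c), the least loss of a feasible assignment at $\hat u$ is $n(z_{LP}-z_{IP})/(\log n)^2+o(1)$.

We begin by counting cheap sets. The constants are those of partitions into distinct parts; compare Erdős and Lehner [12].

**Lemma 7.** *Fix $u\in\mathcal U$ and constants $\varepsilon,g,h_0>0$.*

(a) *Whp each group with pair $e$ has at most $n^{\pi\sqrt{\rho_eg/(3K)}+\varepsilon}$ subsets of cost at most $g$.*

(b) *There are constants $0<\zeta\le\varepsilon$ and $H$ for which the following holds whp. For each pair $e$ and each $h\in[0,h_0]$, the labels determine a family of at least $n^h$ sets, each of cost at most $3h^2/(\pi^2\rho_e)+\varepsilon$. These sets consist of jobs with pair $e$ and prices in $(\zeta,H]$.*

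**Proof.** (a) For $\lambda>0$ the number of such subsets of a group $J$ is at most $n^{\lambda g}\prod_{j\in J}(1+\exp(-\lambda\omega_j))$. We have $\int_0^\infty\log(1+\exp(-\lambda\omega))\,d\omega=\pi^2/(12\lambda)$. Apply Lemma 6(b) with $\lambda=\pi\sqrt{\rho_e/(12Kg)}$.

(b) By rounding $h$ upwards, it suffices to treat finitely many values $h>0$, allowing an arbitrarily small error in the exponent. Put $\lambda=\pi^2\rho_e/(6h)$ and $\nu(\omega)=1/(1+\exp(\lambda\omega))$. Let $\mathsf H$ be the binary entropy function. Then

$$\rho_e\int_0^\infty\mathsf H(\nu(\omega))\,d\omega=\frac{\pi^2\rho_e}{6\lambda}=h,\qquad \rho_e\int_0^\infty\omega\,\nu(\omega)\,d\omega=\frac{\pi^2\rho_e}{12\lambda^2}=\frac{3h^2}{\pi^2\rho_e}.$$

For $2\le l\le H/\zeta$, let $N_l$ count the jobs with pair $e$ and price in $((l-1)\zeta,l\zeta]$. Take all sets containing exactly $\lfloor\nu(l\zeta)N_l\rfloor$ of these jobs for each $l$. The logarithm of their number is $\sum_lN_l\mathsf H(\nu(l\zeta))-O(\log\log n)$. Each has cost at most $\sum_ll\zeta\,\nu(l\zeta)N_l/\log n$.

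By Lemma 6(b), whp each $N_l/\log n$ is as close as we wish to $\rho_e\zeta$. For small $\zeta$ and large $H$, the resulting Riemann sums are as close as we wish to the two integrals. $\square$

The covering condition in (3) is what makes a second moment argument work.

**Lemma 8.** *Fix $u\in\mathcal U$ and $\xi>0$, and condition on the labels. Let $h$ cover $d$. For each pair $e$, let $\mathcal T_e$ be a family of at least $n^{h_e}$ sets, each consisting of $O(\log n)$ jobs with pair $e$. Let $\mathcal T$ consist of the unions of one set from each $\mathcal T_e$. Then whp*

$$X=\bigcup_{T\in\mathcal T}(v(T)+R)$$

*has volume at least $n^{-\xi}$ inside $[-\xi\log n,\xi\log n]^m$.*

**Proof.** Let $T,T'$ be independent and uniform in $\mathcal T$. Given the moves, let $f$ be the density of $v(T)$ plus a uniform point of $R$. Since $R$ has volume $n^{-d(M)}$,

$$\mathbf E\int f^2\le n^{d(M)}\Pr\big(|v(T)_i-v(T')_i|\le w_i\text{ for all }i\big).$$

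Let $S$ be the set of machines that belong to the pair of no job in the symmetric difference $T\triangle T'$. Then $T$ and $T'$ agree on every pair meeting $S$. So each particular value of $S$ has probability at most $n^{-h[S]}\le n^{-d(S)}$.

Now fix $T$ and $T'$. For each $i\notin S$ choose a job $j(i)\in T\triangle T'$ whose pair contains $i$. By Lemma 6(a), the joint law of these at most $m$ moves is bounded by $C$ times the law in which their nonzero coordinates are independent and uniform on $[-1,1]$. The $i$th coordinate of $v_{j(i)}$ affects only the $i$th inequality. So the inequalities all hold with probability at most $C\prod_{i\notin S}w_i=Cn^{-d(M\setminus S)}$. Summing over $S$ gives $\mathbf E\int f^2\le C$.

By Lemma 6(a) and Hoeffding's inequality, each $T\in\mathcal T$ has $\|v(T)\|_\infty\le\xi\log n-1$ whp. Markov's inequality now shows that whp $f$ has mass at least $\frac12$ in the stated cube, and $\int f^2\le n^\xi/4$. As $f$ is supported on $X$, the Cauchy–Schwarz inequality completes the proof. $\square$

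A few more jobs let us hit a prescribed point. The volume-growth argument is adapted from work on random subset sums by Lueker [17] and da Cunha et al. [7].

**Lemma 9.** *Let $Y_1,Y_2,\ldots\in\mathbb R^m$ be independent, with densities at least $c_0>0$ on $[-\tau_0,\tau_0]^m$. There is $K_0=K_0(m,c_0,\tau_0)$ with the following property. Suppose that $x\ge1$ and that a Borel set $X$ has volume at least $\exp(-x)$ inside $t+[-x,x]^m$. Then, with probability at least $1-\exp(-x)$, we have $t-\sum_{k\in I}Y_k\in X$ for some $I\subseteq\{1,\dots,\lfloor K_0x\rfloor\}$.*

**Proof.** There is a cube $Q$ of side $\tau_0$, at distance $O(x)$ from $t$, of which $X_0=X\cap Q$ occupies a fraction $\alpha_0\ge\exp(-O(x))$. Define

$$X_k=X_{k-1}\cup((X_{k-1}+Y_k)\cap Q),$$

and let $\alpha_k$ be the fraction of $Q$ that it occupies. Then $\alpha_{k-1}\le\alpha_k\le2\alpha_{k-1}$.

Put $c_1=c_0\tau_0^m$. Given $X_{k-1}$, any point of $Q$ lies in $X_{k-1}+Y_k$ with probability at least $c_1\alpha_{k-1}$. So $\Psi_k=1/\alpha_k-1$ satisfies

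$$\mathbf E(\Psi_{k-1}-\Psi_k\mid X_{k-1})\ge\frac{\mathbf E(\alpha_k-\alpha_{k-1}\mid X_{k-1})}{2\alpha_{k-1}^2}\ge\frac{c_1}{2}\Psi_{k-1}.$$

By Markov's inequality there is $k_1=O(x)$ such that $\alpha_{k_1}\ge\frac12$ with probability at least $1-\frac12\exp(-x)$.

Use the later $Y_k$, one at a time, to steer $t$ into $X_{k_1}$. Let $o$ be the centre of $Q$. While the current point $t'$ is outside $Q$, subtract $Y_k$ if it lies within Euclidean distance $\tau_0/4$ of $\frac{\tau_0}{2}(t'-o)/\|t'-o\|_2$. This has probability bounded below, and it reduces $\|t'-o\|_2$ by at least $\tau_0/4$. Once $t'\in Q$, each further $Y_k$ has $t'-Y_k\in X_{k_1}$ with probability at least $c_1/2$.

We therefore need $O(x)$ successes, in trials whose conditional success probabilities are bounded below. By Chernoff's bound, $O(x)$ trials suffice with probability at least $1-\frac12\exp(-x)$. Every point of $X_{k_1}$ is a point of $X$ plus a subset sum of $Y_1,\dots,Y_{k_1}$, so the lemma follows. $\square$

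**The upper bound on the gap.** A *bundle* consists of two core jobs from every pair. Given the labels, the sum of two moves with the same pair has density at least $1/C$ on $[-\tau/2,\tau/2]^2$, by Lemma 6(a). Hence the total move of a bundle has density at least $1/C$ on $[-\tau/4,\tau/4]^m$. So Lemma 9 applies to disjoint bundles, with $K_0\le C$.

Work in the free model, and extend $t$ to $\mathbb R^m$ by putting $t_i=-D$ for $i\notin B$. Given $\varepsilon\in(0,1)$, take $\zeta$, $H$ and families $\mathcal T_e$ from Lemma 7(b), with exponents $h_e^*\le m$. By Lemma 6(b), whp only $O(\log n)$ jobs have price at most $H$. Also, whp each pair has between $\frac12\rho_e\zeta\log n$ and $2\rho_e\zeta\log n$ jobs of price at most $\zeta$. These cheapest jobs have total cost at most $C\varepsilon$ and occur in no $\mathcal T_e$.

Choose $\xi>0$ so small that the cheapest jobs supply $2K_0\xi\log n$ disjoint bundles. Given the labels, these bundles are independent of the set $X$ in Lemma 8. Since $\|t\|_\infty\le D=o(\log n)$, we may apply Lemma 9 with $x=2\xi\log n$. So whp there is a set $T$ with

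$$t-v(T)\in R,\qquad \operatorname{cost}(T)\le\Lambda(d)+C\varepsilon .$$

By Lemma 5 this also holds whp at $\hat u$, with $t_B=\Delta_B$. For $i\in B$, the slack of $\sigma_T$ then lies in $[0,w_i]$. For $i\notin B$ it is at least $-D-v(T)_i\ge0$, by Lemma 4(b). So $\sigma_T$ is feasible, and the last term of (8) is $o(1)$. Rescaling $\varepsilon$, we have shown that for every fixed $\varepsilon>0$,

$$\text{whp some feasible assignment has loss at most }\Lambda(d)+\varepsilon.\tag{9}$$

**The lower bound on the gap.** Say that $T$ *fits* machine $i\in B$ if

$$0\le\Delta_i-v(T)_i\le2w_i(\log n)^3 .$$

This depends only on those jobs of $T$ whose pair contains $i$. By convention, every $T$ fits the machines outside $B$. We say that $T$ fits a set $S$ if it fits each member of $S$.

For $i\in B$ we have $nu_i\ge1$, so $1/(nu_i)\le2w_i$. Hence, if no job has three reduced costs at most $(\log n)^3/n$, then (4) shows that

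$$\text{every feasible assignment of loss at most $\log n$ is some $\sigma_T$, where $T$ fits $M$.}\tag{10}$$

**Lemma 10.** *Fix $\xi>0$ and $S\subseteq M$. Let $\mathcal T$ be a family of sets of core jobs, determined by $u$ and the core. At $u=\hat u$, whp at most $|\mathcal T|\,n^{-d(S)+\xi}$ members of $\mathcal T$ fit $S$.*

**Proof.** In the free model, given the core, any one set fits $S$ with probability at most $n^{-d(S)}(\log n)^{3m}$. Apply Markov's inequality and Lemma 5. $\square$

Fix $K$ and $\xi\in(0,\frac13]$, and let $P=K\binom m2$ be the number of groups. A *profile* $g$ gives each group $J$ a budget $g_J$, which is a positive multiple of $\xi/P$. Let $g_e$ be the total budget of the groups with pair $e$, and let $|g|=\sum_eg_e$. For a given profile define:

- $\mathcal T_J$, the family of subsets of $J$ of cost at most $g_J$;
- $h_e$, the sum of $\log|\mathcal T_J|/\log n$ over the groups with pair $e$;
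- $\mathcal T(S)$, the family of unions of one member of each $\mathcal T_J$ whose pair meets $S$;
- $\Phi(S)=h[S]-d(S)$.

Note that $|\mathcal T(S)|=n^{h[S]}$. Every set $T$ of core jobs lies in $\mathcal T(M)$ for some profile with $|g|\le\operatorname{cost}(T)+\xi$. Call a profile *viable* if $\Phi(S)\ge-\xi$ for all $S$. Let $\Lambda_1=\Lambda(1,\dots,1)+1$.

**Lemma 11.** *At $u=\hat u$, whp the following hold for all profiles with $|g|\le\Lambda_1$.*

(a) *For each $S$, at most $n^{\Phi(S)+\xi}$ members of $\mathcal T(S)$ fit $S$.*

(b) *Each group $J$ with pair $e$ has $|\mathcal T_J|\le n^{\pi\sqrt{\rho_eg_J/(3K)}+\xi/K}$.*

(c) *If $g$ is viable, then $|g|\ge\Lambda(d)-C\xi$.*

(d) *If $g$ is viable and $|g|\le\Lambda(d)+3\xi$, then $\Phi(M)\le C\sqrt\xi$, and $\pi\sqrt{\rho_eg_e/3}\le h_e^*+C\sqrt\xi$ for each $e$.*

**Proof.** There are $O(1)$ such profiles, so (a) and (b) follow from Lemmas 10, 7(a) and 5.

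Put $h_e'=\pi\sqrt{\rho_eg_e/3}+2\xi$. By (b) and the Cauchy–Schwarz inequality, $h_e'\ge h_e+\xi$. So if $g$ is viable, then $h'$ covers $d$. As $q(h')\le|g|+C\xi$, (7) gives

$$q(h'-h^*)\le|g|-\Lambda(d)+C\xi .$$

This proves (c). Under the hypothesis of (d) it gives $|h'_e-h^*_e|\le C\sqrt\xi$ for each $e$. Then $\Phi(M)\le h'[M]-h^*[M]\le C\sqrt\xi$, which proves (d). $\square$

Take $K=1$. By (9), (10) and Lemma 6(c), whp the optimal assignment is some $\sigma_T$ of loss at most $\Lambda(d)+\xi$, where $T$ fits $M$. Choose a profile with $T\in\mathcal T(M)$ and $|g|\le\operatorname{cost}(T)+\xi$. For each $S$, the jobs of $T$ whose pairs meet $S$ form a member of $\mathcal T(S)$ that fits $S$. By Lemma 11(a), the profile is viable. By Lemma 11(c) and (8), the loss is at least $\Lambda(d)-C\xi$. Since $\xi$ is arbitrary, this proves the formula for the gap.

**The number of changed variables.** Keep this optimal set $T$, and let $T_e$ be its part with pair $e$. By Lemma 4(c), $\mathcal N=2|T|+O(D)$. By Lemma 11(d),

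$$\operatorname{cost}(T_e)\le3\hat h_e^2/(\pi^2\rho_e)\ \text{ for all }e,\qquad\text{where }\hat h_e=h_e^*+C\sqrt\xi .\tag{11}$$

Put $\alpha=6\log2/\pi^2$, and fix $\varepsilon\in(0,1)$. Let $\mathcal T_\pm$ be the family of all sets $T$ of core jobs which satisfy (11) and

$$\pm\big(|T|/\log n-\alpha d(M)\big)\ge\varepsilon .$$

Put $\mu=\pm\varepsilon/m$ and $\lambda_e=\pi^2\rho_e/(6\hat h_e)$, so that (11) reads $\lambda_e\operatorname{cost}(T_e)\le\hat h_e/2$. Weighting each set by $\prod_{j\in T}\exp(\mu-\lambda_{e_j}\omega_j)$ gives

$$|\mathcal T_\pm|\le n^{\hat h[M]/2-\mu\alpha d(M)-\varepsilon^2/m}\prod_{j\text{ in the core}}\big(1+\exp(\mu-\lambda_{e_j}\omega_j)\big).$$

The function $I(\mu)=\int_0^\infty\log(1+\exp(\mu-\omega))\,d\omega$ has $I(0)=\pi^2/12$, $I'(0)=\log2$ and $I''\le1$. By Lemmas 6(b) and 5, whp the product above is at most $n^{6I(\mu)\hat h[M]/\pi^2+\xi}$. Since $|\hat h[M]-d(M)|\le C\sqrt\xi$ and $d(M)\le m$, for small enough $\xi$ we obtain

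$$\frac{\log|\mathcal T_\pm|}{\log n}\le d(M)+\frac{3\mu^2d(M)}{\pi^2}-\frac{\varepsilon^2}{m}+C\sqrt\xi\le d(M)-\frac{\varepsilon^2}{2m}.$$

By Lemma 10, whp no member of $\mathcal T_\pm$ fits $M$. So the optimal set lies in neither family, which proves the formula for $\mathcal N$.

**The expectations.** Repeat the proof of (9) with $X=R$, $x=(m+4)\log n$ and $\zeta$ a large constant. By Chernoff's bound, with probability $1-O(n^{-4})$ each pair has between $\frac12\rho_e\zeta\log n$ and $2\rho_e\zeta\log n$ jobs of price at most $\zeta$. For large $\zeta$ these supply enough bundles for Lemma 9, and their total cost is $O(1)$.

By Lemma 5, outside an event of probability $O(n^{-3})$ the optimal loss is therefore $O(1)$, and only $O(\log n)$ jobs have price at most $\zeta$. Moving any other job adds more than $\zeta/\log n$ to the loss, so $\mathcal N=O(\log n)$ as well. On the exceptional event, the gap is at most $n$ and $\mathcal N\le mn$. Convergence in probability now gives convergence of the expectations. $\square$

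## 4. Proof of Theorem 2

We search each profile separately, settling the machines in an order suited to it. The order comes from repeatedly deleting a vertex of least degree, a familiar device for dense subgraphs [2].

**Lemma 12.** *Let $h\ge0$, $d\in[0,1]^m$ and $\theta\ge0$, and put $\Phi(A)=h[A]-d(A)$. If $\Phi(S)\le\theta$, then $S$ can be ordered so that every initial segment $A$ satisfies*

$$\Phi(A)\le\kappa(\max\{2,|S|\})+\theta .$$

**Proof.** Put $s=|S|$. We may assume $s\ge2$. Give each pair $e\subseteq S$ the weight $h_e$. Attach to each $i\in S$ a loop of weight $1-d_i+\sum_{k\notin S}h_{\{i,k\}}$. Let $W(V)$ be the total weight of the pairs and loops within $V\subseteq S$. Then

$$W(S)=\Phi(S)+s\le s+\theta,\qquad \Phi(S\setminus V)=W(S)-W(V)-(s-|V|).$$

Start with $V=S$, and repeatedly delete the vertex whose removal lowers $W(V)$ least. When $|V|=k\ge2$, this retains at least a fraction $1-2/k$ of the weight. So at size $k$ we have $W(V)\ge W(S)\binom k2/\binom s2$. Hence

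$$\Phi(S\setminus V)\le(s+\theta)\Big(1-\frac{k(k-1)}{s(s-1)}\Big)-(s-k)\le\frac{k(s-k)}{s-1}+\theta\le\kappa(s)+\theta .$$

The order of deletion is therefore the required order. $\square$

Assume $\varepsilon\le1$. Choose $K$ so large that $\pi\sqrt{2\Lambda_1/(3K)}+1/K\le\varepsilon/4$. The constant $\xi$ will be chosen small at the end.

**Algorithm MACHINEWISE.**

*Step 1.* Minimise $L$. If it is unbounded below, report that (1) is infeasible and stop. Otherwise put $u=\hat u$, and compute $\Delta$, $d$, the core and its groups. If some job has three reduced costs at most $(\log n)^3/n$, go to Step 3.

*Step 2.* For $G=\xi,2\xi,\dots$, while $G\le\log n$, do the following. Run SEARCH$(g)$ for every profile with $|g|\le G+\xi$. If a feasible assignment of loss at most $G$ has been found, output the best one found and stop.

*Step 3.* Solve (1) by complete enumeration.

**Procedure SEARCH$(g)$.**

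(a) List the families $\mathcal T_J$ and compute $\Phi$. If some $S\subseteq B$ has $\Phi(S)<-\xi$, choose such an $S$. Otherwise let $S=B$.

(b) Order $S$ by the deletion rule of Lemma 12, and append the other machines in any order. Call the result $i_1,\dots,i_m$, and put $A_k=\{i_1,\dots,i_k\}$.

(c) Traverse depth first the tree whose nodes at depth $k$ are the members of $\mathcal T(A_k)$ that fit $A_k$. At each node $T$ of depth $m$, test $\sigma_T$ for feasibility and record it if it is the best so far.

We must say how children are generated. The *new* groups at depth $k$ are those whose pair contains $i_k$ and misses $A_{k-1}$. A child of a node at depth $k-1$ adds one member of $\mathcal T_J$ for each new group $J$, in such a way that the union fits $i_k$. The additions do not affect the machines in $A_{k-1}$.

We find the children by table look-up, as in Horowitz and Sahni [15]. Before the traversal, choose a maximal collection of new groups with $\prod|\mathcal T_J|\le n$. Store all their combinations in a table, sorted by the $i_k$th coordinate of the total move. At a node, run through all combinations for the remaining new groups. For each, the table entries that complete a child form an interval, which is located by binary search.

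*Correctness.* Statement (10) is deterministic. It shows that round $G$ finds every feasible assignment of loss at most $G$. So an assignment output in Step 2 is optimal, whatever the instance.

*Running time.* We use a theorem of Zemel [20]. In fixed dimension, a sum of maxima of affine functions can be minimised subject to linear constraints, or shown to be unbounded, in time linear in the total number of functions and constraints. So Step 1 takes time and space $O(n)$.

Assume now the conclusions of Lemmas 4, 6(c) and 11, and of (9) with $\xi$ in place of $\varepsilon$. These hold whp. The algorithm then stops in a round with $G\le\Lambda(d)+2\xi$. It makes $O(1)$ calls to SEARCH, all with $|g|\le\Lambda(d)+3\xi\le\Lambda_1$.

Consider one call. By Lemma 11(b) and the choice of $K$, every $\mathcal T_J$ has at most $n^{\varepsilon/4}$ members. After sorting $J$ by price, we can list these in constant time each, by extending a set while it stays within budget. Each is stored as its cost, its total move, its last job and a pointer to the set it extends. The tables take time $O(n\log n)$ to build.

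Let $N_k$ be the number of nodes at depth $k$. By Lemma 11(a),

$$N_k\le n^{\Phi(A_k)+\xi}.\tag{12}$$

Put $\kappa'=\kappa(\max\{2,|B|\})$. There are two cases.

If $\Phi(S)<-\xi$, then (12) shows that there are no nodes at depth $|S|$. The search therefore goes no deeper. Up to that depth, Lemma 12 gives $\Phi(A_k)\le\kappa'$.

Otherwise $g$ is viable, because $d$ vanishes outside $B$ and so $\Phi(A)\ge\Phi(A\cap B)$ for every $A$. By Lemma 11(d), $\Phi(M)\le C\sqrt\xi$. Every $A\supseteq B$ has $\Phi(A)\le\Phi(M)$, and in particular this holds for $S=B$. Lemma 12 then covers the initial segments inside $B$.

In both cases, at every depth for which work is done,

$$\Phi(A_k)\le\kappa'+C\sqrt\xi .\tag{13}$$

Let $N_k'$ be the number of combinations for the new groups left out of the $k$th table. Generating depth $k$ takes time $O(N_{k-1}N_k'\log n+N_k)$. If no group is left out, then $N_k'=1$. Otherwise, by maximality, the table has more than $n^{1-\varepsilon/4}$ entries. Since $d_{i_k}\le1$, we then have

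$$N_k'\le n^{h[A_k]-h[A_{k-1}]-1+\varepsilon/4}\le n^{\Phi(A_k)-\Phi(A_{k-1})+\varepsilon/4}.$$

Either way, (12) and (13) bound both $N_{k-1}N_k'$ and $N_k$ by $n^{\kappa'+C\sqrt\xi+\varepsilon/4}$. Choose $\xi$ so that $C\sqrt\xi\le\varepsilon/2$. As $\kappa'\ge1$, the total time is $O(n^{\kappa'+\varepsilon})$.

The traversal stores only the families $\mathcal T_J$, the $m$ tables and the current path, so the space is $O(n)$. Finally $\kappa'\le\kappa(m)$, and $B=\bar B$ when $\beta$ is regular. $\square$

## 5. The constant in the gap

In this section $\beta$ is regular and $\bar B\ne\emptyset$. The program (3) is solved by a decomposition of the kind introduced by Fujishige [13]. Put $S_0=\emptyset$. While $S_{l-1}\ne\bar B$, choose $S_l$ with $S_{l-1}\subsetneq S_l\subseteq\bar B$ to maximise

$$\theta_l=\frac{|S_l|-|S_{l-1}|}{\rho[S_l]-\rho[S_{l-1}]}.$$

The denominators are positive and the $\theta_l$ are nonincreasing, since otherwise the preceding choice could have been improved.

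**Proposition 13.**

$$\Lambda(\bar d)=\frac3{\pi^2}\sum_l\frac{(|S_l|-|S_{l-1}|)^2}{\rho[S_l]-\rho[S_{l-1}]}.$$

**Proof.** Put $h_e=\theta_l\rho_e$ if $e$ meets $S_l$ but not $S_{l-1}$, and $h_e=0$ if $e$ misses $\bar B$. Then $q(h)$ is the stated value, and $h[S_l]=|S_l|$ for each $l$.

Let $S\subseteq M$. By the maximality of $\theta_l$, the pairs that meet $S\cap S_l$ and miss $S_{l-1}$ have total weight at least $|S\cap(S_l\setminus S_{l-1})|$. Summing over $l$ shows that $h$ covers $\bar d$.

Now let $h'$ be any cover, and set the $\theta$ after the last one equal to 0. Then

$$\sum_e\frac{h_e(h_e'-h_e)}{\rho_e}=\sum_l(\theta_l-\theta_{l+1})\big(h'[S_l]-|S_l|\big)\ge0 .$$

So $h$ is optimal. $\square$

For example, suppose all $\beta_i$ are equal and lie strictly between $1/(m(m+1))$ and $1/(2m)$. By symmetry all machines are binding and all $\rho_e$ are equal. Then $S_1=M$, and $\Lambda(\bar d)=3m^2/(\pi^2\rho[M])$.

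We can now justify the comparison made after Theorem 2.

**Proposition 14.** *Let $\gamma=\pi\sqrt{\rho[M]\Lambda(\bar d)/3}$. Then $\gamma\ge|\bar B|$. For each fixed $\varepsilon\in(0,1)$, whp at least $n^{\gamma-\varepsilon}$ assignments, feasible or not, have total reduced cost at $u^*$ less than $z_{LP}-z_{IP}$.*

**Proof.** The first claim follows from $h^*[M]=|\bar B|$ and the Cauchy–Schwarz inequality. For the second, put $h_e=(\gamma-\varepsilon)\rho_e/\rho[M]$, so that $q(h)<\Lambda(\bar d)$. Lemmas 7(b), 6(b) and 5 give, whp, at least $n^{\gamma-\varepsilon}$ sets $T$ of size $O(\log n)$ whose costs are below $\Lambda(\bar d)$ by a fixed margin.

Passing from $\hat u$ to $u^*$ changes each reduced cost by at most $1/n$. By Lemma 4(c), all but $D$ first choices keep reduced cost zero. So the total reduced cost of $\sigma_T$ changes by $O(\log n/n)$. Now apply Theorem 1. $\square$

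The exponent $\gamma$ is not bounded in terms of $m$. Take $m=3$ and $\beta=(\beta_1,\frac15,\frac15)$, and let $\beta_1\downarrow0$. Sending each job to whichever of machines 2 and 3 gives it the smaller weight produces expected loads $n/6$. So the problem is $\eta$-feasible for some $\eta>0$, and $\bar L(u)\ge(u_2+u_3)/30$. Hence $\bar u_2=\bar u_3\le15$, and the computation behind (6) keeps $\rho_{\{2,3\}}$ bounded away from 0.

On bounded sets of $u$, the expected load per job on machine 1 is bounded away from 0. As it is at most $\beta_1$ at $\bar u$, we have $\bar u_1\to\infty$. For small $\beta_1$ the other two machines are also binding, since otherwise their expected loads per job would approach $\frac14$. Finally $f_1\le1/\bar u_1$, so $\rho[\{1\}]\le4/\bar u_1$, and

$$\Lambda(\bar d)\ge\frac{3}{\pi^2\rho[\{1\}]}\to\infty .$$

Thus $\gamma\to\infty$, and the one-term formula for equal capacities can be wrong by an arbitrarily large factor. For each such $\beta$, Theorem 2 still gives time $O(n^{1+\varepsilon})$ whp.

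## 6. Final remarks

(1) Lemma 12 is sharp. If every $d_i=1$ and every $h_e=2/(m-1)$, then $\Phi(M)=0$, while each set of $\lfloor m/2\rfloor$ machines has $\Phi=\kappa(m)$. This is not a lower bound for other algorithms, and we do not know whether the exponent $m/4$ can be reduced.

(2) Theorem 2 bounds the running time with high probability. We have not shown that the same exponent holds for the expected running time.

(3) Our constants, and the value of $n$ at which the estimates take effect, depend on $m$, $\beta$ and $\varepsilon$. The proofs do not cover growing $m$, or capacities on the boundary of the feasible region.
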